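# How many missing values can concept-learning tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from interpretations and learning from entailment are the two ends of a scale, on which each example may lack the values of at most $u$ of the $n$ variables. For every finite constraint language over a finite domain, it is determined how far along this scale polynomial-time learning remains possible. There are only three answers: any $u$, $u=O(\log n)$, and $u=O(1)$. The classification is unconditional for learning from positive examples. It extends to general PAC-learning under two hardness assumptions. For $k$-CNF and for Horn $k$-CNF, the exponent of the number of positive examples needed is determined up to a constant factor.

**Keywords:** computational learning theory, partial interpretations, missing values, constraints, polymorphisms.

## 1 Introduction

[De Raedt, 1997] showed that learning from entailment is equivalent to learning from partial interpretations, that is, from examples with missing values. He recommended this setting for data in which some values are unknown. He also showed that it has a price: $k$-CNF, which is learnable from complete interpretations [Valiant, 1984], becomes hard to learn for $k\ge3$.

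In the examples of that hardness proof, all but at most three values are missing. A data set with a few gaps per example looks very different. This raises the question: *how many values may be missing before a class of theories ceases to be learnable?*

This paper answers the question for all classes given by a finite set of constraint relations. With $n$ variables, at most $u$ missing values per example, and constraints of arity at most $k$, there are three types of language.

| Type | Representative | Time that suffices | Positive examples needed | Missing values tolerated |
|---|---|---|---|---|
| I | 2-CNF | $n^{O(1)}$ | | all |
| II | parity equations on three variables | $2^{O(u)}n^{O(1)}$ | $2^{\Omega(u)}$ | $O(\log n)$ |
| III | Horn 3-CNF | $n^{O((u+1)^{k-1})}$ | $n^{\Omega(u)}$ for $u\le\sqrt n$ | $O(1)$ |

Three points deserve attention. Firstly, the missing positions are arbitrary: they may vary between examples and may depend on the values they hide. Secondly, the algorithm for type II does not pay for the roughly $n^u$ patterns of missing positions. It rests on the fact that, for this type, every negative example is refuted by $O(u+1)$ of its values. Thirdly, the lower bounds do not come from the cost of deduction. For type III they apply when coverage can still be tested in polynomial time by trying all completions.

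Section 2 reviews constraints and polymorphisms. Section 3 defines the setting and studies what examples with few missing values can express. Section 4 derives the learnability results, section 5 discusses related work, and section 6 concludes.

## 2 Logic and constraints

We write $[m]$ for $\{1,\dots,m\}$. Throughout, $D$ is a finite domain of size $d\ge2$, and $\Gamma$ is a finite set of relations on $D$ of arity at most $k$. Constants in asymptotic notation may depend on $\Gamma$.

A ***$\Gamma$-theory*** is a conjunction of constraints $R(v_1,\dots,v_s)$, where $R\in\Gamma$ and the $v_i$ are variables, not necessarily distinct. A ***model*** is an assignment of values in $D$ to all variables that satisfies every constraint. The classes $k$-CNF and Horn $k$-CNF arise for $D=\{0,1\}$.

Operations on $D$ act on tuples coordinatewise. A ***polymorphism*** of $\Gamma$ is an operation under which every relation of $\Gamma$ is closed. The set of models of a $\Gamma$-theory, and every projection of that set, is then closed under it too. An operation $f$ is ***idempotent*** if $f(x,\dots,x)=x$.

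A ***near-unanimity*** operation has arity $q\ge3$ and returns $x$ whenever all arguments but at most one equal $x$. An ***edge*** operation $t$ has arity $q+1$, for some $q\ge2$, and satisfies

- (E1) $t(y,y,x,x,\dots,x)=x$,
- (E2) $t(y,x,y,x,\dots,x)=x$,
- (E3) $t(x,\dots,x,y,x,\dots,x)=x$, with $y$ in any one position from the fourth on.

Edge operations are idempotent. Adding a dummy first argument turns a near-unanimity operation into an edge operation.

**Definition 1** *(types) $\Gamma$ has type I if it has a near-unanimity polymorphism, type II if it has an edge polymorphism but no near-unanimity polymorphism, and type III if it has no edge polymorphism.*

**Example 1** *2-CNF has type I, by the majority operation. The equations $x+y+z=0$ and $x+y+z=1$ modulo 2 have type II: their polymorphisms are the sums of an odd number of arguments, and $x+y+z$ is an edge operation. For $k\ge3$, Horn $k$-CNF and $k$-CNF have type III, since all their polymorphisms are conjunctions of arguments.*

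We use two results from universal algebra.

**Property 1** *Suppose $\Gamma$ has 4-ary polymorphisms $\mu_0,\dots,\mu_r$ such that*

- *$\mu_0$ is the first projection and $\mu_r$ is the last projection,*
- *$\mu_i(x,y,y,x)=x$ for all $i$,*
- *any two consecutive operations agree on all tuples $(x,x,y,y)$, or agree on all tuples $(x,y,y,z)$.*

*Then $\Gamma$ has an edge polymorphism.*

These identities characterize congruence modularity [Day, 1969]. For finite $\Gamma$ this implies few subpowers [Barto, 2018], which is equivalent to having an edge polymorphism [Berman *et al.*, 2010].

**Property 2** *If $\Gamma$ has type II, then there are a set $B\subseteq D$, a nontrivial abelian group $K$ and a surjection $\varphi:B\to K$ such that*
$$Add=\{(a,b,c)\in B^3\mid\varphi(a)+\varphi(b)=\varphi(c)\}$$
*is closed under all idempotent polymorphisms of $\Gamma$.*

Indeed, the algebra of idempotent polymorphisms generates a variety that is congruence modular but not congruence distributive [Berman *et al.*, 2010]. This variety is therefore not congruence meet-semidistributive. By [Hobby and McKenzie, 1988, Theorem 9.10], [Valeriote, 2009] and [Szendrei, 1992], some subalgebra $B$ then has a nontrivial quotient on which all operations are projections or are affine over an abelian group. Idempotent operations of either kind preserve $x+y=z$.

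We also need the following form of a construction of [Geiger, 1968].

**Property 3** *(gadgets) Let $R\subseteq D^s$ be nonempty and closed under the idempotent polymorphisms of $\Gamma$. Suppose the matrix whose rows list $R$ has distinct, non-constant columns. Then there is a $\Gamma$-theory with $s$ port variables, further variables $\kappa_p$ for $p\in D$, and auxiliary variables, with the following property. When $\kappa_p=p$ for all $p$, an assignment to the ports extends to a model iff it belongs to $R$.*

**Proof:** Let $h=|R|$ and take $D^h$ as the set of variables. For every relation of $\Gamma$ and every matrix of $h$ rows from that relation, impose the relation on the columns. The models are exactly the $h$-ary polymorphisms. Let the ports be the columns of the matrix of $R$, and let $\kappa_p=(p,\dots,p)$. The models with $\kappa_p=p$ are the idempotent polymorphisms. Each of them gives the ports a value in $R$, and the projections give every such value. $\square$

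Whenever several copies of a gadget are used, they share the $\kappa_p$ and have separate auxiliary variables.

## 3 Concept-learning with missing values

### 3.1 The setting

**Definition 2** *An example $e$ over $n$ variables assigns values in $D$ to some of them. These variables are known, and the others are missing. A theory $T$ covers $e$ iff $e$ extends to a model of $T$. The example is then positive, and otherwise negative. A conflict of $e$ is a set $W$ of known variables such that $T$ does not cover the restriction $e|_W$.*

We study examples with at most $u$ missing values, where $0\le u\le n$. The case $u=0$ is learning from interpretations. In the boolean case, $e$ is negative iff $T$ entails the clause that negates $e$. Hence $u=n$ is learning from entailment, with the labels exchanged.

**Example 2** *Let $T=\{wet\leftarrow rain;\ slippery\leftarrow wet\}$. Let $e$ make $rain$ true and $slippery$ false, with $wet$ missing. Then $e$ falsifies neither clause. It is nevertheless negative, with conflict $\{rain,slippery\}$.*

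### 3.2 The size of conflicts

Let $t$ be an edge operation of arity $q+1$, and write $x\circ y=t(x,y,x,\dots,x)$. Consider tuples in $A_1\times\dots\times A_w$, where each $A_j$ is a power of $D$. A ***$j$-neighbour*** of a tuple $a$ is a tuple that agrees with $a$ outside coordinate $j$. The next property adapts a computation of [Berman *et al.*, 2010].

**Property 4** *(patching) Let $j_1,\dots,j_q$ be distinct coordinates, and let $g_i$ be a $j_i$-neighbour of $a$ for each $i$. Put $j=j_2$ and $b=g_2(j)$.*

1. *The tuple $g'=t(g_1,g_2,g_1,g_3,\dots,g_q)$ is the $j$-neighbour of $a$ with $g'(j)=a(j)\circ b$.*
2. *If $f$ and $f'$ agree outside $j$, with $f(j)=a(j)$ and $f'(j)=b$, then*
$$a=t\big(t(f,f',g_1,\dots,g_1),\,g_1,\,g',\,g_3,\dots,g_q\big).$$

**Proof:** For 1, use (E2) at $j_1$, the definition of $\circ$ at $j$, (E3) at $j_3,\dots,j_q$, and idempotence elsewhere.

For 2, the tuple $t(f,f',g_1,\dots,g_1)$ equals $g_1$ outside $j$ by (E1), and has the value $a(j)\circ b$ at $j$. For the outer application of $t$, use (E1) at $j_1$, (E2) at $j$, (E3) at $j_3,\dots,j_q$, and idempotence elsewhere. $\square$

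A ***box*** is a set $P_1\times\dots\times P_w$ with $P_j\subseteq A_j$.

**Property 5** *Let $Q\subseteq A_1\times\dots\times A_w$ be closed under $t$, with $w\ge q$. Suppose that $a\notin Q$, and that $Q$ contains a $j$-neighbour of $a$ for every $j$. Then $Q$ is not a union of fewer than $2^{w-1}$ boxes.*

**Proof:** Choose a $j$-neighbour $g_j\in Q$ for each $j$, and put $c_j=a(j)\circ g_j(j)$. By Property 4.1, $Q$ also contains the $j$-neighbour $g'_j$ with value $c_j$ at $j$.

Let $j<w$, and let $f\in Q$ satisfy $f(j)=a(j)$. Then $t(g_w,g_j,f,\dots,f)\in Q$ has the value $c_j$ at $j$. By (E1) it equals $f$ outside $\{j,w\}$. Starting from $g_w$ and repeating this step, we obtain for every $J\subseteq[w-1]$ a tuple $f_J\in Q$ with
$$f_J(j)=c_j\ \text{ for } j\in J,\qquad f_J(j)=a(j)\ \text{ for } j\in[w-1]\setminus J.$$

Suppose that $J\ne J'$, say $j\in J'\setminus J$, and that $f_J$ and $f_{J'}$ lie in one box contained in $Q$. That box also contains the tuple $f'$ obtained from $f_J$ by changing coordinate $j$ to $c_j$. Apply Property 4.2 to $f_J$ and $f'$, with $g'_j$ as the second neighbour and any $q-1$ of the $g_i$, $i\neq j$, as the others. This gives $a\in Q$, a contradiction. So different sets $J$ need different boxes. $\square$

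**Theorem 1** *Every negative example with at most $u$ missing values has a conflict of size*

1. *$O(1)$, if $\Gamma$ has type I;*
2. *at most $k\cdot\max(q-1,\ 1+u\log_2d)$, if $\Gamma$ has an edge polymorphism of arity $q+1$;*
3. *$O((u+1)^{k-1})$, for every $\Gamma$.*

**Proof:** Let $T$ be the theory and $e$ the example.

1\) This is the argument of [Baker and Pixley, 1975]. Let the near-unanimity polymorphism have arity $q$, and suppose a minimal conflict $W$ contains distinct variables $v_1,\dots,v_q$. For each $i$, some model agrees with $e$ on $W\setminus\{v_i\}$. Applying the polymorphism to these models gives a model that agrees with $e$ on $W$, a contradiction.

2\) Let $C_1,\dots,C_m$ be the constraints of $T$ that contain a known variable, and let $T_0$ consist of the others. Let $W_j$ be the set of known variables of $C_j$. Put $A_j=D^{W_j}$ and $a(j)=e|_{W_j}$. For each assignment $\beta$ to the missing variables that satisfies $T_0$, form the box
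$$Q_\beta=\prod_{j=1}^m\{b\in A_j\mid b\text{ and }\beta\text{ together satisfy }C_j\}.$$
Different coordinates are not required to agree on shared variables. Let $Q$ be the union of these boxes, of which there are at most $d^u$. The set $Q$ is closed under the edge polymorphism, because that operation can be applied to the witnesses $\beta$ as well. Since $e$ is negative, $a\notin Q$.

Choose a minimal $J\subseteq[m]$ such that $a|_J$ is not in the projection $Q|_J$. This projection is closed under the edge polymorphism and is a union of at most $d^u$ boxes. By minimality, it contains a $j$-neighbour of $a|_J$ for every $j\in J$. Property 5 gives $|J|<q$ or $2^{|J|-1}\le d^u$.

Finally, $W=\bigcup_{j\in J}W_j$ is a conflict, because a model extending $e|_W$ would yield a tuple of $Q$ that agrees with $a$ on $J$. Its size is at most $k|J|$.

3\) Substituting the known values turns each $C_j$ into a condition on at most $k-1$ missing variables. There are $O((u+1)^{k-1})$ such conditions. Keep one $C_j$ for each condition that occurs. The known variables of the constraints kept form a conflict. $\square$

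### 3.3 What missing values can express

The lower bounds for types II and III both come from one function of two arguments.

**Definition 3** *A network $G$ is a connected loop-free multigraph with edges $1,\dots,m$ and two distinct terminals $\sigma,\tau$. Let $\ell\ge2$, and give each edge $j$ a table $z_j\in\{0,1\}^\ell$ and a pointer $i_j\in[\ell]$. Edge $j$ conducts iff $z_j(i_j)=1$. Put $cut_G(z,i)=1$ iff no path of conducting edges joins $\sigma$ to $\tau$.*

For type II, the tables are hidden in the target and the example supplies the pointers. For type III, these roles are exchanged. In both constructions the examples are computable in time polynomial in $m\ell$, and every example sets $\kappa_p=p$.

**Theorem 2** *Let $\Gamma$ have type II. For all $G$ and $\ell$ there are $\Gamma$-theories $T_z$ and examples $e_i$, over $O(m\ell)$ variables and with $O(m\log\ell)$ missing values, such that $T_z$ covers $e_i$ iff $cut_G(z,i)=1$.*

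**Proof:** Take $Add$ from Property 2, and fix $o,b\in B$ with $\varphi(o)=0\ne\varphi(b)$. The tuples $(o,o,o)$, $(b,o,b)$ and $(o,b,b)$ show that the columns of $Add$ are distinct and non-constant. So $Add$ has a gadget.

For each edge $j$, take a binary tree of depth $\lceil\log_2\ell\rceil$ with leaves numbered $1,\dots,\ell$, in which every inner node has two children. Call its root $r_j$. Introduce a variable for every tree node and every vertex of $G$. The theory $T_z$ consists of gadgets for the following equations:

- $Add(x',x'',x)$ for each inner node $x$ with children $x',x''$;
- $Add(v,r_j,v')$ for each edge $j$, with its ends $v,v'$ in some fixed order;
- $Add(x,\kappa_o,\kappa_o)$ when $x$ is the $s$-th leaf of tree $j$ and $z_j(s)=1$.

Auxiliary variables are reserved for the equation of every leaf, whether or not that equation belongs to $T_z$. Hence the set of variables does not depend on $z$.

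Given $i$, call a variable *active* if it is a vertex of $G$ or lies on the path from some root $r_j$ to leaf $i_j$. The example $e_i$ is defined as follows.

- It sets $\sigma=o$ and $\tau=b$, and gives every inactive tree node the value $o$.
- For every equation without an active variable, it sets the auxiliary variables to fixed values that witness $(o,o,o)\in Add$.
- Apart from the $\kappa_p$, all other variables are missing.

Only $O(m\log\ell)$ equations contain an active variable, which bounds the number of missing values.

The equations without active variables are satisfied. For an edge $j$ with ends $v,v'$, the remaining equations require values in $B$ such that $\varphi$ equals $\varphi(v')-\varphi(v)$ all along the active path of tree $j$. They further require this difference to be $0$ if $j$ conducts.

A conducting path from $\sigma$ to $\tau$ would thus force $\varphi(o)=\varphi(b)$, which is false. If there is no such path, give the value $o$ to the vertices reachable from $\sigma$ by conducting edges, and $b$ to the other vertices. As $\varphi$ is onto, the active paths can then be filled in. $\square$

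**Theorem 3** *Let $\Gamma$ have type III. For all $G$ and $\ell$ there are $\Gamma$-theories $T_i$ and examples $e_z$, over $O(m\ell)$ variables and with $O(m)$ missing values, such that $T_i$ covers $e_z$ iff $cut_G(z,i)=1$.*

**Proof:** Let $A$ be the set of idempotent binary operations on $D$. A member of $A$ is represented by a *block* of $d(d-1)$ variables, holding its values at the pairs $(x,y)$ with $x\ne y$. Let $X,Y\in A$ be the first and the second projection. Let $S\subseteq A^3$ consist of the triples of binary operations
$$\big(f(x,x,y,y,y,y),\ \ f(x,y,x,y,x,y),\ \ f(x,y,x,y,y,x)\big),$$
where $f$ ranges over the idempotent 6-ary polymorphisms. The six projections give
$$(X,X,X),\ (X,Y,Y),\ (Y,X,X),\ (Y,Y,Y),\ (Y,X,Y),\ (Y,Y,X)\in S.\tag{1}$$
View $S$ as a relation on $D$ of arity $3d(d-1)$. It is closed under the idempotent polymorphisms, since these are closed under composition. Its columns are distinct and non-constant already on the rows (1). So $S$ has a gadget.

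Let $\sim$ be the equivalence relation on $A$ generated by the pairs $(g,g')$ with $(X,g,g')\in S$. We claim that $X\not\sim Y$. If $f$ witnesses $(X,g,g')\in S$, define
$$\mu(x,y,z,w)=f(x,w,y,z,y,z),\qquad\mu'(x,y,z,w)=f(x,w,y,z,z,y).$$
Both operations send $(x,y,y,x)$ to $x$, and they agree on all tuples $(x,y,y,w)$. Moreover, $\mu(x,x,y,y)=g(x,y)$ and $\mu'(x,x,y,y)=g'(x,y)$.

Suppose a chain of generating pairs led from $X$ to $Y$. List $\mu,\mu'$ for each link, in reverse order when the link is used backwards. Put the first projection in front and the last projection at the end. This sequence satisfies the hypothesis of Property 1, contradicting type III. The claim follows.

Now take a block for each vertex of $G$, and a control block $c_{j,s}$ for each $j\in[m]$ and $s\in[\ell]$. For each edge $j$ with ends $v,v'$, the theory $T_i$ contains one gadget for $S(c_{j,i_j},v,v')$. Its auxiliary variables depend on $j$ only.

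The example $e_z$ sets $\sigma=X$ and $\tau=Y$. It sets $c_{j,s}=X$ if $z_j(s)=1$, and $c_{j,s}=Y$ otherwise. The other vertex blocks and the auxiliary variables are missing, which makes $O(m)$ values.

In any model extending $e_z$, the ends of a conducting edge are $\sim$-equivalent. So a conducting path from $\sigma$ to $\tau$ makes $e_z$ negative. If there is no such path, assign $X$ to the vertices reachable from $\sigma$ by conducting edges, and $Y$ to the others. By (1), all gadgets can then be satisfied. $\square$

Both constructions can be padded to any larger number of variables by adding unconstrained variables with a fixed known value.

## 4 Computational learning theory

### 4.1 PAC-learning: definitions

**Definition 4** *Let the target be a $\Gamma$-theory over $n$ variables. Examples with at most $u$ missing values are drawn from an arbitrary distribution and labelled by coverage.*

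- *A PAC-learner outputs a boolean circuit that, with probability at least $1-\delta$, has error at most $\epsilon$.*
- *A learner from positive examples need only handle distributions on positive examples. With probability at least $1-\delta$, its circuit must have error at most $\epsilon$ and must reject every negative example with at most $u$ missing values.*

*In either model, $\Gamma$ tolerates $u(n)$ missing values if there is a learner for $u=u(n)$ that runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

The second model is the one in which [Valiant, 1984] learns $k$-CNF. Notice that hypotheses need not be $\Gamma$-theories, unlike in [De Raedt, 1997]. Our algorithms use this freedom, and our lower bounds hold in spite of it.

A ***safe learner*** is a deterministic algorithm that classifies a sequence of examples and is told each label after its prediction. It never accepts a negative example, and it changes its state only after a mistake.

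A safe learner that makes at most $M$ mistakes yields a learner in both models, by the conversion of [Angluin, 1988]. Run it until it is correct on $\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive examples, and output its current classifier. It passes through at most $M+1$ states, and a state with error above $\epsilon$ survives the test with probability at most $\delta/(M+1)$.

### 4.2 Algorithms

The next property is essentially due to [Idziak *et al.*, 2010]. We include a proof of the form that we need.

**Property 6** *Fix an edge operation $t$ of arity $q+1$. Relations $R\subseteq D^n$ closed under $t$ have a safe learner from complete tuples. It makes $O((n+1)^{q-1})$ mistakes and takes polynomial time per example.*

**Proof:** The learner stores a set $F\subseteq R$, initially empty. It processes a tuple $a$ in two phases.

In the first phase it checks, for every set of at most $q-1$ coordinates, that some member of $F$ agrees with $a$ on that set. If this fails, it rejects. If the rejection was a mistake, it adds $a$ to $F$.

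In the second phase it starts with the first member $g$ of $F$ and treats $s=1,\dots,n$ in turn. Before step $s$, the tuple $g$ lies in $R$ and agrees with $a$ on $[s-1]$. The learner looks for $f,f'\in F$ that agree on $[s-1]$ and satisfy $f(s)=a(s)$ and $f'(s)=g(s)$. If there are none, it rejects. If the rejection was a mistake, it adds $a$ and $g$ to $F$.

If $f,f'$ are found, the learner computes tuples $h_{j,I}\in R$ that agree with $a$ on $[j]\cup I\cup\{s\}$. Here $0\le j<s$, and $I\subseteq\{j+1,\dots,s-1\}$ has at most $q-2$ elements.

- For $j=0$, the first phase supplies $h_{0,I}$.
- For $j\ge1$, put $I'=I\cup\{j\}$. If $|I'|\le q-2$, take $h_{j,I}=h_{j-1,I'}$.
- Otherwise $|I'|=q-1$. On the coordinates $[j]\cup I\cup\{s\}$, the tuple $h_{j-1,I'\setminus\{i\}}$ is an $i$-neighbour of $a$ for each $i\in I'$, and $g$ is an $s$-neighbour. On these coordinates, $f$ and $f'$ agree outside $s$. Evaluating the term of Property 4.2 on the full tuples, with $g_2=g$, gives $h_{j,I}$.

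It then replaces $g$ by $h_{s-1,\emptyset}$. If all $n$ steps succeed, then $a=g\in R$ and the learner accepts.

A mistake in the first phase makes $F$ realize a new assignment to at most $q-1$ coordinates. A mistake in the second phase gives $F$ a pair for a new triple $(s,a(s),g(s))$. So there are at most $(dn+1)^{q-1}+nd^2$ mistakes. $\square$

**Theorem 4** *For examples with at most $u$ missing values, $\Gamma$-theories have a safe learner whose number of mistakes and time per example are $n^{O(1)}$ for type I, $2^{O(u)}n^{O(1)}$ for type II, and $n^{O((u+1)^{k-1})}$ for type III.*

**Proof:** Let $w$ be the bound on conflicts from Theorem 1.

For types I and III, accept $e$ iff all its restrictions to at most $w$ known variables have been stored. After a mistake, store these restrictions. A restriction to a conflict is never stored, so this learner is safe. It makes at most $(dn+1)^w$ mistakes.

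For type II, put $s=\min(n,u+w)=O(u+1)$. By [Naor *et al.*, 1995], one can construct in time $2^{O(s)}n^{O(1)}$ a family $\mathcal H$ of $2^{O(s)}\log n$ sets of variables with the following property. Whenever $W\subseteq Z$ and $|Z|\le s$, some $H\in\mathcal H$ satisfies $H\cap Z=W$.

For each $H\in\mathcal H$, let $R_H$ be the projection of the models of the target onto $H$. Run a separate copy of the learner of Property 6 for each $R_H$. Given $e$, present $e|_H$ to every copy for which all variables of $H$ are known. Accept iff all these copies accept.

Suppose $e$ is negative. Let $U$ be its set of missing variables, and let $W$ be a conflict of size at most $w$. Some $H\in\mathcal H$ contains $W$ and avoids $U$. Then $e|_H\notin R_H$, so that copy rejects. Hence the learner is safe.

Suppose $e$ is positive and is rejected. Then some copy has rejected a tuple $e|_H\in R_H$, and we update that copy. The total number of mistakes is therefore $|\mathcal H|\cdot O(n^{q-1})=2^{O(u)}n^{O(1)}$. $\square$

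### 4.3 Learning from positive examples

Call a set $E$ of examples ***independent*** if, for every $e\in E$, some $\Gamma$-theory covers all of $E\setminus\{e\}$ but not $e$. The following argument is of a kind that goes back to [Natarajan, 1987].

**Property 7** *Suppose there is an independent set of $M\ge7$ examples with at most $u$ missing values. Then learning from positive examples with $\epsilon=\delta=1/4$ needs more than $M/2$ examples, regardless of running time.*

**Proof:** Choose $e\in E$ uniformly. Use the corresponding target and the uniform distribution on $E\setminus\{e\}$. Fix a sample of size $\lfloor M/2\rfloor$ and the learner's random choices. This determines the hypothesis, while $e$ remains uniform among the at least $M/2$ members of $E$ that were not drawn.

A successful hypothesis rejects at most $1+(M-1)/4$ members of $E$, and $e$ must be one of them. The probability of success is thus at most $(M+3)/(2M)<3/4$. $\square$

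We can now state the main result.

**Theorem 5** *When learning from positive examples,*

1. *a language of type I tolerates any number of missing values;*
2. *a language of type II tolerates $u(n)$ missing values iff $u(n)=O(\log n)$;*
3. *a language of type III tolerates $u(n)$ missing values iff $u(n)=O(1)$.*

*More precisely, once $u$ exceeds a constant, type II needs $2^{\Omega(u)}$ examples, and type III needs $n^{\Omega(u)}$ examples for $u\le\sqrt n$.*

**Proof:** The positive statements follow from Theorem 4.

For the lower bounds, let $G$ be a path of $m$ edges from $\sigma$ to $\tau$. For $i\in[\ell]^m$, let $z^i$ be the tables in which table $j$ has a single 1, at position $i_j$. Then $cut_G(z^i,i')=0$ iff $i=i'$. So Theorems 2 and 3 each give an independent set of $\ell^m$ examples.

Let $c$ bound the constants in those theorems, and put $m=\lfloor u/c\rfloor$. Take $\ell=2$ for type II and $\ell=\lfloor\sqrt n\rfloor$ for type III. In both cases there are at most $n$ variables and at most $u$ missing values, and Property 7 gives the stated bounds.

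These bounds are not polynomial in $n$ when $u(n)/\log n$, respectively $u(n)$, is unbounded. For type III, apply the bound to $\min(u(n),\lfloor\sqrt n\rfloor)$. $\square$

### 4.4 Learning from positive and negative examples

Up to equivalence there are only $2^{O(n^k)}$ targets, so polynomially many labelled examples always suffice for PAC-learning. Lower bounds in this model must be computational, and we use two assumptions. For $x\in\{0,1\}^\ell$ and $I\in[\ell]^h$, write $x_I=(x_{I_1},\dots,x_{I_h})$.

**(L)** *For every $s>1$ there are $h$ and $P:\{0,1\}^h\to\{0,1\}$ such that no probabilistic polynomial-time algorithm distinguishes, with advantage above $1/3$, between $\ell^s$ pairs $(I,P(x_I))$ and $\ell^s$ pairs $(I,\text{random bit})$. Here $x$ is a single uniformly random string, and the $I$ are independent random tuples of $h$ distinct indices.*

**(J)** *For every $c$ there is an $h$ such that the functions on $\{0,1\}^\ell$ that depend on at most $h$ coordinates cannot be PAC-learned, with $\epsilon=\delta=1/20$, in time $O(\ell^c)$.*

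Assumption (L) is the assumption on local pseudorandom generators of [Daniely and Vardi, 2021]. Assumption (J) is the conjectured hardness of learning juntas, cf. [Blum *et al.*, 1993]; all known algorithms take time $\ell^{\Omega(h)}$. Both concern the expression $P(x_I)$. In (L) the secret is $x$, and in (J) it is $I$ together with $P$.

**Theorem 6** *In PAC-learning, the positive statements of Theorem 5 remain true. Under (L), no language of type II tolerates $u(n)$ missing values if $u(n)/\log n\to\infty$. Under (J), no language of type III tolerates $u(n)$ missing values if $u(n)\to\infty$.*

**Proof:** The positive statements again follow from Theorem 4.

Fix $h$. Let $G$ have, for each $\alpha\in\{0,1\}^h$, a separate path from $\sigma$ to $\tau$ with edges $(\alpha,1),\dots,(\alpha,h)$. Use tables of length $\ell+1$.

- Given $x$, the table of edge $(\alpha,r)$ has a 1 at position $p$ iff $p\le\ell$ and $x_p=\alpha_r$.
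- Given $P$ and $I$, the pointer of edge $(\alpha,r)$ is $I_r$ if $P(\alpha)=0$, and $\ell+1$ otherwise.

All edges of path $\alpha$ conduct iff $P(\alpha)=0$ and $x_I=\alpha$. Hence $cut_G=P(x_I)$. The tables depend only on $x$, and the pointers only on $P$ and $I$. For fixed $h$, Theorems 2 and 3 use $n=\Theta(\ell)$ variables.

Suppose $\Gamma$ tolerates $u(n)$ missing values, and put $\epsilon=\delta=1/20$. Encoding the examples, running the learner and evaluating its hypothesis then take time $O(\ell^c)$, where $c$ does not depend on $h$.

For type III, Theorem 3 turns $x$ into an example and $(P,I)$ into a target. The number of missing values depends only on $h$, so it is at most $u(n)$ for large $\ell$. The functions $x\mapsto P(x_I)$ are thus learned in time $O(\ell^c)$ for every $h$. This contradicts (J).

For type II, take the $h$ and $P$ that (L) provides for $s=c+1$. Theorem 2 turns $I$ into an example and $x$ into a target. There are $O(\log\ell)$ missing values, which is at most $u(n)$ for large $\ell$. Given $\ell^s$ pairs, run the learner on the first ones, cutting it off at its time bound. Then test whether its hypothesis predicts the bit of the last pair.

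If the bits are $P(x_I)$, the test succeeds with probability at least $9/10$. If they are random, it succeeds with probability at most $1/2$. This contradicts (L). $\square$

### 4.5 PAC-learning and clausal logic

Within type III, the exponent depends on the language. It can be determined for the two usual classes of clauses.

**Theorem 7** *Fix $k\ge3$. Let $u$ exceed a suitable constant, with $u^{k-1}\le\sqrt n$. For $\epsilon=\delta=1/4$, both the time and the number of examples needed to learn from positive examples are $n^{\Theta(u)}$ for Horn $k$-CNF, and $n^{\Theta(u^{k-1})}$ for $k$-CNF.*

**Proof:** For Horn $k$-CNF, the lower bound is in Theorem 5. For the upper bound, apply forward chaining to a negative example. It makes at most $u$ missing atoms true, using one clause for each, and then reaches a violated clause. The known atoms of these clauses form a conflict of size at most $k(u+1)$. The first learner in the proof of Theorem 4 applies with this value of $w$.

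For $k$-CNF, the upper bound is in Theorem 4. For the lower bound, put $p=\lfloor u/(2k-2)\rfloor$, $m=p^{k-1}$ and $\ell=\lfloor\sqrt n/2\rfloor$. For each $r\in[k-1]$, express $y_{r,1}\vee\dots\vee y_{r,p}$ by clauses of length at most 3, using at most $p$ auxiliary atoms. These clauses belong to every target. Their atoms, at most $u$ in total, are always missing.

Add atoms $x_{\beta,s}$ for $\beta\in[p]^{k-1}$ and $s\in[\ell]$. There are now at most $u+m\ell\le n$ atoms. For each function $i:[p]^{k-1}\to[\ell]$, the target $T_i$ also contains the clauses
$$\neg x_{\beta,i(\beta)}\vee\neg y_{1,\beta_1}\vee\dots\vee\neg y_{k-1,\beta_{k-1}}\qquad(\beta\in[p]^{k-1}).$$
The example $e_i$ makes $x_{\beta,s}$ true iff $s=i(\beta)$.

Every model of $T_i$ makes $y_{1,\beta_1},\dots,y_{k-1,\beta_{k-1}}$ true for some $\beta$, so $T_i$ does not cover $e_i$. If $i'(\beta)\ne i(\beta)$ for some $\beta$, then making exactly those $y$-atoms true shows that $T_i$ covers $e_{i'}$. The $\ell^m=n^{\Omega(u^{k-1})}$ examples are therefore independent, and Property 7 applies. $\square$

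The constant threshold carries over to first order logic. Consider clausal theories without functors, constants or equality, with at most $k$ literals per clause, over $n$ predicates of arity at most $j$ (cf. [De Raedt and Džeroski, 1994]). An example consists of a finite nonempty set of objects and truth-values for all but at most $u$ of the ground atoms over them. It is covered iff some completion is a model.

**Corollary 1** *For fixed $j$, $k$ and $u$, these theories are learnable in both models in time polynomial in $n$, the size of the largest example, $1/\epsilon$ and $1/\delta$.*

**Proof:** Over the objects of a negative example $e$, the ground instances of the target form a $k$-CNF. By Theorem 1, $e$ has a conflict of $w=O(1)$ ground literals.

Suppose a renamed copy of these literals occurs in an example $e'$. Extend the renaming to any map from the objects of $e$ to those of $e'$. Since clauses are universal and free of equality, a model extending $e'$ would pull back along this map to a model extending the conflict. So $e'$ is negative too.

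The first learner of Theorem 4 therefore remains safe if it stores sets of at most $w$ literals up to renaming. There are $n^{O(1)}$ such sets. $\square$

For $k\ge3$ the bound on $u$ cannot be relaxed, because the lower bounds of Theorems 5 and 6 apply to the propositional case.

## 5 Related work

Firstly, missing values have been studied in several learning models. [Khardon and Roth, 1999] consider partial assignments in learning to reason. [Goldman *et al.*, 1997] introduced examples with unspecified attribute values, whose labels say whether all, none or some completions are positive. Bounding the number of unspecified values, in order to interpolate between two models, is an idea from that line of work. In particular, [Birkendorf *et al.*, 1998] use it to obtain hierarchies of query types. Those results do not classify constraint languages. Queries also change the picture: with membership and equivalence queries, Horn theories are learnable from entailment [Frazier and Pitt, 1993], whereas here Horn 3-CNF has the least tolerant type.

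Secondly, and closest to this paper, there is the classification of conjunctive queries over a fixed structure. In our terms, it concerns examples in which *the same* variables are always missing, with no small bound on their number. Near-unanimity polymorphisms give learnability there [Dalmau and Jeavons, 2003], as do all edge polymorphisms [Idziak *et al.*, 2010]. All other finite languages are hard under a cryptographic assumption [Chen and Valeriote, 2019]. Types I and II thus behave alike in that setting. The logarithmic threshold appears only when the missing positions vary, and to our knowledge both of its sides are new.

The examples of Theorem 3 do have fixed missing positions. So, for learning without queries and under (J), the hardness found by Chen and Valeriote already sets in with any number of quantified variables that tends to infinity. The idea of extracting a controllable equivalence relation from a failure of modularity comes from their work and from [Bova *et al.*, 2013].

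Finally, several techniques are borrowed. The family $\mathcal H$ in Theorem 4 is used in the manner of colour-coding [Alon *et al.*, 1995]. The count in Property 5 is a fooling-set argument, as in communication complexity. The passage from a learner to a distinguisher in Theorem 6 follows [Daniely and Vardi, 2021]. [Vardi, 2026] derives the hardness of juntas of sublogarithmic size from lattice assumptions, which supports (J) but does not imply it.

## 6 Conclusions

The question of the introduction has three answers, and the polymorphisms of the language decide which one applies. This refines the advice of [De Raedt, 1997] on when to use partial interpretations. If each example lacks a bounded number of values, every finite language remains learnable. If it lacks logarithmically many, the language needs an edge polymorphism. Beyond that, it needs a near-unanimity polymorphism. These limits are unconditional for learning from positive examples, and rest on (L) and (J) for general PAC-learning.

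Some questions remain open. First, our algorithms do not output $\Gamma$-theories, and the thresholds may be lower for learners that must do so. Second, for an arbitrary language of type III, the exponent has only been placed between $\Omega(u)$ and $O(u^{k-1})$. Theorem 7 shows that both ends occur, but we do not know which rates occur in between. Third, it would be interesting to derive both lower bounds of Theorem 6 from a single assumption.

## References

[Alon *et al.*, 1995] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

[Baker and Pixley, 1975] K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 1975.

[Barto, 2018] L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *Journal of the European Mathematical Society*, 20, 2018.

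[Berman *et al.*, 2010] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Varieties with few subalgebras of powers. *Transactions of the AMS*, 362, 2010.

[Birkendorf *et al.*, 1998] A. Birkendorf, N. Klasner, C. Kuhlmann, and H.U. Simon. Structural results about exact learning with unspecified attribute values. In *Proceedings of COLT*, 1998.

[Blum *et al.*, 1993] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *Proceedings of CRYPTO*, 1993.

[Bova *et al.*, 2013] S. Bova, H. Chen, and M. Valeriote. Generic expression hardness results for primitive positive formula comparison. *Information and Computation*, 222, 2013.

[Chen and Valeriote, 2019] H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20(67), 2019.

[Dalmau and Jeavons, 2003] V. Dalmau and P. Jeavons. Learnability of quantified formulas. *Theoretical Computer Science*, 306, 2003.

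[Daniely and Vardi, 2021] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

[Day, 1969] A. Day. A characterization of modularity for congruence lattices of algebras. *Canadian Mathematical Bulletin*, 12, 1969.

[De Raedt, 1997] L. De Raedt. Logical settings for concept-learning. *Artificial Intelligence*, 95, 1997.

[De Raedt and Džeroski, 1994] L. De Raedt and S. Džeroski. First order jk-clausal theories are PAC-learnable. *Artificial Intelligence*, 70, 1994.

[Frazier and Pitt, 1993] M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. In *Proceedings of ICML*, 1993.

[Geiger, 1968] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 1968.

[Goldman *et al.*, 1997] S. Goldman, S. Kwek, and S. Scott. Learning from examples with unspecified attribute values. In *Proceedings of COLT*, 1997.

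[Hobby and McKenzie, 1988] D. Hobby and R. McKenzie. *The structure of finite algebras*. American Mathematical Society, 1988.

[Idziak *et al.*, 2010] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39, 2010.

[Khardon and Roth, 1999] R. Khardon and D. Roth. Learning to reason with a restricted view. *Machine Learning*, 35, 1999.

[Naor *et al.*, 1995] M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, 1995.

[Natarajan, 1987] B.K. Natarajan. On learning boolean functions. In *Proceedings of STOC*, 1987.

[Szendrei, 1992] Á. Szendrei. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*. Heldermann, 1992.

[Valeriote, 2009] M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canadian Journal of Mathematics*, 61, 2009.

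[Valiant, 1984] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

[Vardi, 2026] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
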